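# Undecidable Data-Fitters

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits data by choosing a generative model together with a recognition model, as in Samuelson and Steiner (2024). Each model must respect its own directed acyclic graph (DAG), and latent variables may take any finite number of values. Fix any two dependent, finite-valued observables. I construct pairs of DAGs, with at most two parents per node, under which the agent either learns the true process exactly or optimally treats the observables as independent. No algorithm can tell which. In the worst case, her optimal fit therefore cannot be approximated better than by a constant guess. The number of latent values she needs to improve on the simplest model has no computable bound in terms of the DAGs. A computable bound does hold if updating is unconstrained, if the distribution of the latent variables is unconstrained, or if she infers each latent variable separately from the data.

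## 1 Introduction

An agent whose inference is limited has reason to choose a model that she is able to use. Must that model be simple? And can an analyst who knows the data and the agent's limitations work out what she will believe?

Consider a credit officer who observes the repayment records $x_1$ and $x_2$ of pairs of borrowers. She explains the records by latent variables $z$, such as local demand and the health of suppliers. Her *generative model* $p(x,z)$ describes how these causes produce one another and the records. Her *recognition model* $q(x,z)$ describes how she reasons from the records back to the causes. In both directions, she links each variable to at most two others. Will she come to see that the borrowers' defaults are correlated?

Samuelson and Steiner (2024) let such an agent choose the two models to minimize $\mathrm{KL}(q\|p)$. They find that updating frictions favor simplicity. Some latent variables become deterministic functions of others, the number of latent values can be bounded, and observable correlation may be neglected. These results assume an *unconstrained margin*: the generative model may give the latent variables any joint distribution.

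This paper lets the agent reason causally at the generative stage as well, so that each model respects its own DAG. For any fixed pair of dependent, finite-valued observables, I construct a family of agents with at most two parents per node. All of them are correctly specified, and each is of one of two kinds. An agent of the first kind learns the true process and updates as a Bayesian, provided her latent variables can take enough values. An agent of the second kind optimally believes that the observables are independent, however many values she is allowed. No algorithm distinguishes the two kinds. Hence no effective graphical criterion can characterize when frictions produce correlation neglect.

The agents of the first kind show that frictions can also demand complexity. Without the updating friction, each would fit the data perfectly using no more latent values than $x_1$ has. With it, she gains nothing from her latent variables until their number of values passes a threshold, and she fits perfectly at a larger size. The threshold has no computable bound in terms of the number of variables.

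The difficulty is that the agent optimizes. Li (2024) shows that the exact consequences of two DAGs are undecidable. But this agent need not reconcile her DAGs exactly. She accepts an inconsistency between her models whenever it buys a larger improvement in fit, and she can spread that inconsistency over an enormous latent space. The main step of the proof is an error-correction argument that rules out such trades, with constants independent of the number of latent values.

Section 2 sets out the problem and three benchmarks. Section 3 states the theorem and reduces it to the construction of a switch, which Section 4 provides. Section 5 discusses earlier work, and Section 6 the scope of the result.

## 2 The Model-Fitting Problem

### 2.1 Generative and Recognition DAGs

The observable $x=(x_1,x_2)$ takes values in a finite set $X=X_1\times X_2$ and is drawn from the *true process* $q_0$. There are $K$ latent variables $z=(z_1,\dots,z_K)$. Write $y=(x,z)$.

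The *generative DAG* $G$ gives each variable $v$ a set of parents $G(v)$; observables have no children in $G$. The *recognition DAG* $R$ gives each latent variable a set of parents $R(i)$, which may include observables. The feasible models are

$$p(y)=\prod_v p(y_v\mid y_{G(v)}),\qquad q(y)=q_0(x)\prod_i q(z_i\mid y_{R(i)}). \tag{1}$$

The conditional distributions are unrestricted, and zero probabilities are allowed. A pair $(p,q)$ has *size* $m$ if each latent variable takes values in an $m$-element set. Its *loss* is $\mathrm{KL}(q\|p)$. Let $L(G,R)$ be the infimum of the loss over pairs of all finite sizes. A *solution* is a pair attaining it.

Let $I_0$ be the mutual information between $x_1$ and $x_2$ under $q_0$, and let $\bar q(x)=q_0(x_1)q_0(x_2)$. In the *null pair*, every latent variable is constant and $p(x)=\bar q(x)$. This pair is always feasible and has loss $I_0$. Thus $0\le L(G,R)\le I_0$.

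Logarithms are natural, information quantities are computed under $q$, and $\|\cdot\|$ is total variation distance. Pinsker's inequality reads $2\|\mu-\nu\|^2\le \mathrm{KL}(\mu\|\nu)$.

For any DAG $G$ and any $q$, the closest $p$ that factorizes according to $G$ copies the conditional distributions of $q$. The resulting divergence is the *misfit*

$$\Phi_G(q)=\sum_v I(y_v;y_{<v}\mid y_{G(v)}), \tag{2}$$

where the variables are listed in any order that puts parents before children. In particular, the information between a node and its non-descendants, given its parents, is at most $\Phi_G(q)$.

### 2.2 Three Benchmarks

Large latent spaces are unnecessary in three familiar cases.

**Proposition 1** (bounded size)**.** *Suppose one of the following holds.*

*(a) Updating is unconstrained: every $q$ with $q(x)=q_0(x)$ is feasible.*

*(b) The margin is unconstrained: $G$ is complete on the latent variables.*

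*(c) The latent variables are inferred separately: $R(i)=\{x_1,x_2\}$ for every $i$.*

*Then there is a solution whose size is bounded by a number computable from the DAGs and $|X|$. In case (c), size $|X|$ suffices.*

The proof, a standard support-reduction argument, is in the Appendix.

## 3 Optimal Complexity

The agents are indexed by problems about permutations. A *word problem* $\Sigma$ consists of a finite set $S$ of symbols, two distinct symbols $e,w\in S$, and a set of triples $(s,s',s'')$. The triples include $(s,e,s)$ and $(e,s,s)$ for every $s$.

A *representation of degree $d$* assigns to each symbol a permutation $\pi_s$ of a $d$-element set so that

$$\pi_s\pi_{s'}=\pi_{s''}\ \text{ for every triple},\qquad \pi_w\ne\pi_e .$$

The triple $(e,e,e)$ makes $\pi_e$ the identity. Let $d(\Sigma)$ be the least degree of a representation, or $\infty$ if there is none.

Slobodskoi (1981) constructed a finitely presented group in which no algorithm decides whether a given word is trivial in every finite quotient; see Bridson and Wilton (2015, Theorem 2.1). Introducing symbols for the generators, their inverses, and the prefixes of the relators and of the word puts this question in the above form. Hence no algorithm decides whether $d(\Sigma)$ is finite.

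**Theorem 1.** *Fix an integer $k\ge2$. There is an algorithm that converts each word problem $\Sigma$ into DAGs $G$ and $R$, with polynomially many nodes and at most two parents per node, such that the following hold whenever $q_0(x_1)\ge 1/k$ for all $x_1\in X_1$.*

*(i) If $m^3<d(\Sigma)$, every pair of size $m$ satisfies*

$$\mathrm{KL}(q\|p)\ \ge\ I_0+\tfrac13\,\|p(x)-\bar q(x)\|^2 .$$

*(ii) If $d(\Sigma)<\infty$ and $m\ge 2^{k\,d(\Sigma)}$, some pair of size $m$ has loss zero.*

*(iii) If either updating or the margin is made unconstrained, some pair of size $|X_1|$ has loss zero.*

Part (i) says that the null pair is exactly optimal below the threshold. Every other optimal pair also treats the observables as independent, and every nearly optimal pair nearly does so. In part (ii), zero loss means $p=q$, so beliefs about observables are correct and updates are Bayesian. Part (iii) shows that neither restriction does any harm alone.

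For the two corollaries, fix any $q_0$ with $I_0>0$. Discard values of $x_1$ that have probability zero, and choose $k$ accordingly.

**Corollary 1** (undecidable beliefs)**.** *No algorithm, given DAGs with at most two parents per node, distinguishes the following cases, even when one of them is promised to hold.*

*(a) Solutions exist, have loss zero, and all satisfy $p(x)=q_0(x)$.*

*(b) Solutions exist, have loss $I_0$, and all satisfy $p(x)=\bar q(x)$.*

*In particular, no algorithm approximates $L(G,R)$ within any fixed error smaller than $I_0/2$.*

*Proof.* The DAGs of Theorem 1 fall under (a) if $d(\Sigma)<\infty$ and under (b) otherwise. □

The error bound is sharp, since the constant guess $I_0/2$ is always within $I_0/2$ of $L(G,R)$.

**Corollary 2** (no computable bound on size)**.** *For every computable $f:\mathbb N\to\mathbb N$ there are DAGs, with some number $K$ of latent variables and at most two parents per node, under which zero loss is attainable but no pair of size at most $f(K)$ improves on the null pair.*

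*Proof.* Otherwise Theorem 1 gives $d(\Sigma)\le f(K)^3$ whenever $d(\Sigma)$ is finite. Exhaustive search would then decide finiteness. □

**Example 1** (a long plateau)**.** Let $\ell$ be prime. Repeated squaring expresses $w^\ell=e$ with $O(\log\ell)$ triples. A nontrivial permutation satisfying this equation has a cycle of length $\ell$, so $d(\Sigma)=\ell$. The number of variables in the agent's DAGs is polynomial in $\log\ell$. Yet she neglects all correlation as long as each variable has fewer than $\ell^{1/3}$ values. ▲

### 3.1 A Switch

The theorem rests on a pair of DAGs that passes $x_1$ to a latent variable $Y$. Passing it is free if the latent variables have room for a representation of $\Sigma$. If they are too small, every unit of information passed creates a proportional misfit.

**Proposition 2** (switch)**.** *From $\Sigma$ one can compute DAGs $G^\circ$ and $R^\circ$ on $n$ nodes, consisting of $x_1$ and latent variables that include $Y$. Here $n$ is polynomial in the size of $\Sigma$, each node has at most two parents, and $x_1$ is a root of both DAGs. In $G^\circ$, $Y$ is the only child of $x_1$ and has no other parent. In $R^\circ$, there is a directed path from $x_1$ to $Y$. When each latent variable has $m$ values, the following hold.*

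*(i) Suppose $m^3<d(\Sigma)$. Every $q$ that factorizes according to $R^\circ$ and has $q(x_1)\ge1/k$ for all $x_1$ satisfies*

$$I(x_1;Y)\le C\,\Phi_{G^\circ}(q),\qquad C=c\,n^c(1+\ln k),$$

*where $c$ is an absolute constant.*

*(ii) Suppose $m\ge2^{|X_1|d(\Sigma)}$. Every distribution of $x_1$ extends to a distribution that factorizes according to both DAGs and has $Y=x_1$.*

The constant $C$ does not depend on $m$. Placing enough switches in series therefore makes transmission cost more than it is worth.

### 3.2 Proof of Theorem 1

Take $N\ge2C$ copies of the switch's latent variables, with distinguished nodes $Y^1,\dots,Y^N$. Let $R$ consist of the $N$ copies of $R^\circ$, all sharing $x_1$. Let $G$ contain the edges of $G^\circ$ among the latent variables of each copy, together with

$$x_1\leftarrow Y^1\to Y^2\to\dots\to Y^N\to x_2 .$$

Reversing the first arrow leaves the feasible generative models unchanged. I use the reversed form when applying (2).

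*Part (ii).* Draw $x$ from $q_0$. Given $x_1$, draw the copies independently from the distribution in Proposition 2(ii). The result factorizes according to $R$. Since every $Y^j$ equals $x_1$, it also factorizes according to $G$. Set $p=q$.

*Part (iii).* With unconstrained updating, set every $Y^j=x_1$ and make the other latent variables constant. With an unconstrained margin, copy $x_1$ along the path to each $Y^j$ in $R$ and make the others constant. In both cases $p=q$ is feasible.

*Part (i).* Take a pair with finite loss $I_0+\Delta$. Let $\varepsilon_j$ be the $G^\circ$-misfit of the marginal of $q$ on $x_1$ and copy $j$. This marginal factorizes according to $R^\circ$, so $\iota_j=I(x_1;Y^j)$ is at most $C\varepsilon_j$.

Apply (2), listing first $x_1$, then the copies in order with $Y^j$ first in copy $j$, and finally $x_2$. Dropping variables from the terms gives

$$I_0+\Delta\ \ge\ \sum_j\varepsilon_j+\sum_{j\ge2}I(Y^j;x_1\mid Y^{j-1})+I(x_2;x_1\mid Y^N).$$

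The terms of the second sum are nonnegative and at least $\iota_j-\iota_{j-1}$. The last term is at least $I_0-\iota_N$. Let $\iota=\iota_{j^*}$ be the smallest $\iota_j$. Telescoping from $j^*$ gives $I_0+\Delta\ge N\iota/C+I_0-\iota$. Hence $\Delta\ge\iota\ge0$.

Now write $Y=Y^{j^*}$ and $\tilde q(x,Y)=q(Y)q(x_1\mid Y)q(x_2\mid Y)$. Under $p$, the observables are independent given $Y$. Therefore

$$I_0+\Delta\ \ge\ \mathrm{KL}\big(q(x,Y)\,\|\,p(x,Y)\big)=I(x_1;x_2\mid Y)+\mathrm{KL}\big(\tilde q(x,Y)\,\|\,p(x,Y)\big).$$

Since $I(x_1;x_2\mid Y)\ge I_0-\iota$, the last divergence is at most $2\Delta$. Thus $\|\tilde q(x)-p(x)\|\le\sqrt\Delta$.

Under $\tilde q$, the observables have their true marginals and, by data processing, mutual information at most $\iota$. Thus $\|\tilde q(x)-\bar q(x)\|\le\sqrt{\Delta/2}$. The claim follows because $(1+1/\sqrt2)^2<3$. □

## 4 Constructing the Switch

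I first express $\Sigma$ as a list of rules, each saying that two quantities determine a third, and then build the rules into two DAGs.

### 4.1 Items and Rules

Table 1 lists the *items*. Their intended values use a finite vector space $V$ over the two-element field, an invertible linear map of $V$ for each symbol, and a map $\eta:X_1\to V$. The items $A_i$ are *sources* and the items $P^s_{ij}$ are *links*. Abbreviate $P=P^e_{12}$ and $P'=P^w_{12}$. Let $T_1,\dots,T_J$ list the links and $M$, each exactly twice.

| Item | Intended value |
|---|---|
| $E$ | $x_1$ |
| $A_1,A_2,A_3,\ B_1,\dots,B_J$ | uniform on $V$, independent of one another and of $E$ |
| $P^s_{ij}$, for $s\in S$ and $ij\in\{12,23,13\}$ | $A_i+sA_j$ |
| $M$ | $A_2+\eta(E)$ |
| $D$ | $(1+w)A_2$ |
| $Q_l$ | $T_l+B_l$ |
| $\bar B_l$ and $\bar Q_l$ | $B_1+\dots+B_l$ and $Q_1+\dots+Q_l$ |
| $F_j$, for $j=1,2,3$ | $A_j+\bar B_J$ |

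Table 1: Items. The names $\bar B_1=B_1$, $\bar Q_1=Q_1$, and $\bar Q_J=\bar B_J$ each refer to a single item.

A *rule* $\{a,b\}\to i$ says that $a$ and $b$ determine $i$. A *line* is a set of three items with the three rules by which any two determine the third. The lines are

$$\{A_i,A_j,P^s_{ij}\},\qquad \{P^s_{12},P^{s'}_{23},P^{s''}_{13}\}\ \text{ for each triple of }\Sigma, \tag{3}$$

together with

$$\{A_2,E,M\},\quad\{T_l,B_l,Q_l\},\quad\{\bar B_{l-1},B_l,\bar B_l\},\quad\{\bar Q_{l-1},Q_l,\bar Q_l\},\quad\{A_j,\bar B_J,F_j\}.$$

There are two further rules, $\{P,P'\}\to D$ and $\{D,M\}\to E$.

A set *generates* the items that can be derived from it by the rules. Each of the two *bases*

$$\mathcal B=\{E,A_1,A_2,A_3,B_1,\dots,B_J\},\qquad \mathcal B'=\{E,F_1,F_2,F_3,Q_1,\dots,Q_J\}$$

generates all items. From $\mathcal B$, derive them in the order of Table 1. From $\mathcal B'$, derive the $\bar Q_l$, the sources, the links, $M$, $D$, the $B_l$, and the $\bar B_l$, in that order. Fix one derivation from each basis.

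### 4.2 The Two DAGs

Number the rules $1,\dots,r$. Each item $i$ is represented by a *ring* of latent variables

$$u_{i,0},\ v_{i,0},\ u_{i,1},\ v_{i,1},\ \dots,\ u_{i,r},\ v_{i,r},$$

read cyclically. Write $Y_i=v_{i,0}$, and let $Y=Y_E$.

The parents in $R^\circ$ are as follows.

- Each $v_{i,t}$ has the single parent $u_{i,t}$.
- The node $u_{E,0}$ has parent $x_1$. The other $u_{i,0}$ with $i\in\mathcal B$ are roots.
- If the derivation from $\mathcal B$ obtains $i$ from $\{a,b\}$, then $u_{i,0}$ has parents $u_{a,0}$ and $u_{b,0}$.
- For $t\ge1$, $u_{i,t}$ has parent $u_{i,0}$.

The parents in $G^\circ$ are as follows.

- Each $u_{i,t}$ has as its single parent its predecessor in the ring.
- The node $Y_E$ has parent $x_1$. The other $Y_i$ with $i\in\mathcal B'$ are roots.
- If the derivation from $\mathcal B'$ obtains $i$ from $\{a,b\}$, then $Y_i$ has parents $Y_a$ and $Y_b$.
- For $t\ge1$, $v_{i,t}$ has parents $Y_a$ and $Y_b$ if rule $t$ is $\{a,b\}\to i$. Otherwise it has parent $Y_i$.

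Both graphs are acyclic and have the shape required in Proposition 2. The $v$-nodes have no children in $R^\circ$, and the $u$-nodes have none in $G^\circ$.

*Proof of Proposition 2(ii).* Take a representation on a set $\Omega$ with $d(\Sigma)$ elements. Let $V=\mathbb F_2^{X_1\times\Omega}$, with the symbols permuting the second index of the unit vectors. Choose $\omega$ with $\pi_w\omega\neq\omega$, and let $\eta(x_1)$ be the unit vector at $(x_1,\omega)$. Both $\eta$ and $(1+w)\eta$ are injective.

Give the items their intended values. This is consistent with $\bar Q_J=\bar B_J$ because each $T_l$ is listed twice. The second family of lines in (3) holds because $P^{s''}_{13}=P^s_{12}+sP^{s'}_{23}$. The two further rules hold because $D=P+P'$ and $D+(1+w)M=(1+w)\eta(E)$. The remaining rules are immediate.

Given $E$, the $J+3$ vectors in $\mathcal B'$ determine, and are determined by, the $J+3$ vectors in $\mathcal B$. So they too are uniform and independent of one another and of $E$. Set every node of ring $i$ equal to item $i$. In each DAG the roots are independent and every other node is a function of its parents. □

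### 4.3 Approximate Fit

Now let $q$ factorize according to $R^\circ$, and let $\varepsilon>0$ be an upper bound on $\Phi_{G^\circ}(q)$. The notation $O(\beta)$ hides an absolute constant. The notation $O_n(\beta)$ hides a factor $cn^c$ with $c$ absolute. Neither depends on $m$.

In $I(a;\mathrm{rest}\mid b)$, "rest" means all nodes of the switch other than $a$, including $x_1$. The chain rule gives a substitution inequality: for sets of nodes $b,c,c'$ not containing $a$,

$$I(c;a,c')\le I(c;b,c')+I(a;\mathrm{rest}\mid b). \tag{4}$$

A DAG cannot force two variables to be equal. The two DAGs together do force the nodes of a ring to be nearly interchangeable.

**Lemma 1** (rings)**.** *Distinct nodes $a,b$ of a ring satisfy $I(a;\mathrm{rest}\mid b)\le n\varepsilon$. For each rule $\{j,j'\}\to i$, we have $I(Y_i;\mathrm{rest}\mid Y_j,Y_{j'})\le(n+1)\varepsilon$.*

*Proof.* Each node $c$ of a ring is childless in one of the DAGs, where its only parent is its predecessor $c^-$. Hence $I(c;\mathrm{rest}\mid c^-)\le\varepsilon$. Walk forward from $b$ to $a^-$. By (4), each step raises the information about $a$ by at most $\varepsilon$. Thus $I(a;\mathrm{rest})\le I(a;a^-)+\varepsilon\le I(a;b)+n\varepsilon$, which is the first claim.

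If the rule has number $t$, then $Y_i$ is a non-descendant of $v_{i,t}$ in $G^\circ$. So $I(Y_i;v_{i,t}\mid Y_j,Y_{j'})\le\varepsilon$. The chain rule and $I(Y_i;\mathrm{rest}\mid v_{i,t})\le n\varepsilon$ give the second claim. □

The rules in (3) alone would allow a link to record both of its sources. The two bases prevent this by limiting how much information a link can hold.

**Lemma 2** (independence)**.**

*(a) If a set $T$ generates $i\notin T$, then $I(Y_i;\mathrm{rest}\mid Y_T)=O_n(\varepsilon)$.*

*(b) For each link $L$ and either of its sources $A_i$, $I(Y_L;Y_{A_i})=O_n(\varepsilon)$.*

*(c) Both $I(Y_E;Y_M,Y_P)$ and $I(Y_E;Y_P,Y_{P'})$ are $O_n(\varepsilon)$.*

Each $Y_i$ may still contain private noise. The next lemma removes it.

**Lemma 3** (labels)**.** *There are functions $\hat Y_i$ of $Y_i$, each with at most $m$ values, and a number $\gamma=O_n(\sqrt\varepsilon)$ with the following properties.*

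*(a) For each rule $\{a,b\}\to i$, $\hat Y_i$ equals a function of $(\hat Y_a,\hat Y_b)$ with probability at least $1-\gamma$.*

*(b) For each $i$ there is a kernel $\kappa_i$ such that $\mathrm E\,\|q(u_{i,0}\mid Y_i)-\kappa_i(\cdot\mid\hat Y_i)\|\le\gamma$.*

The central step is that an approximate solution of (3) yields permutations that satisfy the triples of $\Sigma$ exactly. If $m^3<d(\Sigma)$, these permutations cannot separate $w$ from $e$.

**Lemma 4** (rigidity)**.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $a_1,a_2,a_3$ be independent sources with at most $m$ values each, where $m^3<d(\Sigma)$. Let each link $P^s_{ij}$ be a function of $(a_i,a_j)$. Suppose that, for some $0<\gamma\le\gamma_0$:*

*(a) in each line of (3), each member equals a function of the other two with probability at least $1-\gamma$;*

*(b) the joint distribution of a link and either of its sources is within $\gamma$ of the product of their marginals.*

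*Then $P'$ equals a function of $P$ with probability $1-O(\gamma)$.*

Lemmas 2–4 are proved in the Appendix. Together they explain why the switch blocks information. The item $E$ is determined by $M$, $P$, and $P'$. If $P'$ adds nothing to $P$, then $E$ is determined by $(M,P)$. But $E$ is also nearly independent of $(M,P)$, so it must be nearly trivial. It remains to make this bound linear in $\varepsilon$.

### 4.4 Proof of Proposition 2(i)

Since $I(x_1;Y)\le\ln k$, we may assume that $\varepsilon$ is smaller than a suitable inverse polynomial in $n$.

Use the labels $\hat Y_{A_i}$ as sources; they are independent by $R^\circ$. Replace each link's label by the function of its sources that approximates it. Lemmas 2(b) and 3(a) and Pinsker's inequality give the hypotheses of Lemma 4 with error $O_n(\sqrt\varepsilon)$. So $\hat Y_{P'}$ equals a function of $\hat Y_P$ with probability $1-O_n(\sqrt\varepsilon)$.

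Write $U=u_{E,0}$, $W=u_{P',0}$, and $Z=(Y_M,Y_P)$. By Lemma 3(b) and the smallness of $\varepsilon$, some kernel $\kappa$ satisfies

$$\mathrm E\,\|q(W\mid Y_{P'})-\kappa(W\mid Y_P)\|\le\tfrac18 . \tag{5}$$

For each value $u$ of $U$, define

$$\begin{aligned}
t_1(u)&=\mathrm E\big[\,\|q(W\mid Z,Y_{P'},u)-q(W\mid Y_{P'})\|\ \big|\ U=u\big],\\
t_2(u)&=\|q(Y_P,Y_{P'}\mid u)-q(Y_P,Y_{P'})\|,\\
t_3(u)&=\|q(Z\mid u)-q(Z)\|.
\end{aligned}$$

Lemmas 1 and 2(c), inequality (4), and Pinsker's inequality give $\mathrm E\,t_j(U)^2=O_n(\varepsilon)$ for each $j$.

Start from $q(Z,Y_{P'},W\mid u)$. Replace the conditional distribution of $W$ first by $q(W\mid Y_{P'})$ and then by $\kappa(W\mid Y_P)$. Drop $Y_{P'}$, and replace $q(Z\mid u)$ by $q(Z)$. Using (5) for the second replacement, we obtain

$$\|q(Z,W\mid u)-q(Z)\kappa(W\mid Y_P)\|\le t_1(u)+\big(\tfrac18+t_2(u)\big)+t_3(u).$$

Call $u$ *bad* if the right side exceeds $1/4$. By Markov's inequality, the bad values have total probability $\rho=O_n(\varepsilon)$. For the other values, the distributions $q(Z,W\mid u)$ are within $1/2$ of one another.

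A channel whose rows are pairwise within $1/2$ in total variation multiplies KL-divergence, and hence mutual information, by at most $1/2$ (Cohen et al., 1993). Under $R^\circ$, $x_1$ is independent of $(Z,W)$ given $U$. Letting $\chi$ indicate that $U$ is bad,

$$I(x_1;Z,W)\le I(x_1;\chi)+I(x_1;Z,W\mid\chi)\le I(x_1;\chi)+\rho\ln k+\tfrac12 I(x_1;U).$$

The ratio $q(x_1\mid\chi)/q(x_1)$ is at most $k$ when $\chi=1$ and at most $1/(1-\rho)$ when $\chi=0$. Hence $I(x_1;\chi)\le\rho(1+\ln k)$.

For a bound in the other direction, apply (4) three times. Replace $U$ by $Y_E$, then $Y_E$ by $(Y_M,Y_P,Y_{P'})$, and then $Y_{P'}$ by $W$. Lemmas 1 and 2(a) give

$$I(x_1;U)\le I(x_1;Z,W)+O_n(\varepsilon).$$

Combining the bounds, $I(x_1;U)=O_n\big((1+\ln k)\varepsilon\big)$. Finally, $I(x_1;Y)\le I(x_1;U)$ by data processing. Let $\varepsilon$ decrease to $\Phi_{G^\circ}(q)$. □

## 5 Literature

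The model-fitting problem is the variational autoencoder of Kingma and Welling (2013), which Samuelson and Steiner (2024) develop into a theory of belief formation. The use of DAGs to describe an agent's causal reasoning follows Spiegler (2016). Theorem 1 is closest to Samuelson and Steiner's Example 3, in which each observable also has one latent cause. There, correlation neglect follows from an independence restriction on the recognition model and rational expectations. Theorem 1 shows that, once the latent causes also obey a DAG, no effective test detects all cases of such neglect.

Conlisk (1996) and Lipman (1991) discuss the regress that arises when a limited agent optimizes over her own reasoning. Theorem 1 gives an extreme instance of the underlying concern: a friction turns a problem with an explicit small solution into an undecidable one. For the frictionless side, Rosset et al. (2018) prove cardinality bounds of the kind in Proposition 1(a).

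The closest mathematical antecedent is Li (2024), who proves that the conditional independencies implied by two DAGs are undecidable. This builds on the undecidability of conditional independence implication (Li, 2023; Kühne and Yashfe, 2022). From Li (2024) I take the plan of combining two mutually independent families with functional dependencies, comparing their sizes cyclically, and imposing the dependencies on statistics of the nodes. The links in (3) form a partial Dowling geometry, as used by Kühne and Yashfe. Li's theorem concerns distributions that satisfy both DAGs exactly, so it leaves open what an optimizing agent gains from a small misfit. Proposition 2(i) supplies that bound.

Approximate questions about entropy are also known to be undecidable. Yashfe (2025) treats membership in the closure of the entropy cone. Recent preprints establish the undecidability of unconditional linear information inequalities (arXiv:2612.24918) and exhibit noncomputable optima over entropy cones (arXiv:2612.24922). Those results allow general linear expressions in joint entropies. Here the objective and constraint come from two sparse DAGs, the data are arbitrary and fixed, and the two cases differ by the entire range of possible losses. The present proof does not use those results.

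Several tools come from elsewhere. The removal of private entropy in Lemma 2 is the tightening of a polymatroid (see Matúš and Csirmaz, 2016). Lemma 3 uses correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2009). Lemma 4 adapts the self-correction idea of Blum et al. (1993). Gowers and Long (2020) study the related problem of recovering group structure from partial associativity.

## 6 Discussion

The result separates two meanings of simplicity. In the perfectly fitting models of Section 4.2, every latent variable that has parents is a deterministic function of them. These models are thus simple in the spirit of Samuelson and Steiner's deterministic collapse, although the size they need has no computable bound. Proposition 1(b) shows that an unconstrained margin excludes this possibility.

The theorem is a worst-case statement. Its DAGs are large and engineered, and they depend on a lower bound for the probabilities of the values of $x_1$. It does not suggest that people hold such models. It shows that a general and computable theory of constrained data-fitting needs some restriction beyond allowing each variable at most two parents. One can bound the number of latent values, in which case predictions may depend entirely on the bound. One can instead restrict the graphs as in Proposition 1, or replace optimization by an explicit search process.

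I do not know whether one parent per node restores computability, or whether a single pair of DAGs can make beliefs an uncomputable function of the data.

## A Proofs

*Proof of Proposition 1.* Start from any pair with finite loss. In each case, multiply a distribution by a weight $\lambda(z_i)\ge0$, defined on the support of $z_i$ and subject to linear equations that $\lambda\equiv1$ satisfies. The feasible weights form a polytope. An affine objective is minimized at a vertex, which has no more nonzero entries than there are equations. Reweighting never enlarges the support of another variable.

(a) The best $q$ is Bayesian and has loss $\mathrm{KL}(q_0\|p(x))$. Treat the latent variables in an order compatible with $G$. Reweight $p$ subject to $\mathrm E_p[\lambda\mid z_{G(i)}]=1$ and $\mathrm E_p[\lambda\mid x]=1$. This preserves the factorization and $p(x)$. The number of values of $z_i$ falls to at most $|X|$ plus the number of configurations of its parents, which is already bounded.

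(b) Fix $p(x\mid z)$. The best margin is $p(z)=q(z)$, with loss $\mathrm E_q\,\mathrm{KL}\big(q(x\mid z)\|p(x\mid z)\big)$. In an order compatible with $R$, reweight $q$ subject to $\mathrm E_q[\lambda\mid y_{R(i)}]=1$. This preserves (1) and the posteriors $q(x\mid z)$, so the loss is linear in $\lambda$. The number of values of $z_i$ falls to at most the number of configurations of its parents.

(c) The loss under the best $p$ is

$$\Phi_G(q)=\sum_vH(y_v\mid y_{G(v)})-H(x)-\sum_jH(z_j\mid x).$$

Reweight $q$ subject to the at most $|X|$ equations $\mathrm E_q[\lambda\mid x]=1$. This preserves the distribution of the other variables, both unconditionally and given $z_i$. Terms in which $z_i$ is a parent are linear in $\lambda$. The difference

$$H(z_i\mid z_{G(i)})-H(z_i\mid x)=H(x\mid z_{G(i)})-H(x\mid z_{G(i)},z_i)$$

is affine in $\lambda$, and the other terms are constant.

In each case the infimum is attained among pairs of the bounded size, by compactness and lower semicontinuity of the loss. □

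*Proof of Lemma 2.* For a set $T$ of items, let

$$h(T)=H(Y_T)-\sum_{i\in T}H(Y_i\mid\mathrm{rest}).$$

This function is submodular. It is monotone because, for $i\notin T$,

$$h(i\mid T):=h(T\cup\{i\})-h(T)=I(Y_i;\mathrm{rest}\mid Y_T).$$

For disjoint sets, $h(T)+h(T')-h(T\cup T')=I(Y_T;Y_{T'})$. By Lemma 1 and submodularity, adding an item by a rule raises $h$ by at most $(n+1)\varepsilon$. This proves (a).

Write $\preceq$ for inequality up to $O_n(\varepsilon)$. If $\{b\}\cup T$ generates $a\notin T$ and $I(Y_a;Y_T)=O_n(\varepsilon)$, then

$$h(a)\preceq h(a\mid T)\preceq h(b\mid T)\le h(b). \tag{6}$$

The $Y_i$ with $i\in\mathcal B$ are independent by $R^\circ$. Taking $T=\mathcal B\setminus\{a\}$ in (6) gives

$$h(B_l)\preceq h(Q_l),\qquad h(A_j)\preceq h(F_j),\qquad h(B_l)\preceq h(F_j) \tag{7}$$

for all $l$ and $j$. For the last inequality, $F_j$ and $A_j$ generate $\bar B_J$, which with the other $B$'s generates $B_l$.

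Apply (2) to $G^\circ$ with an order that starts with $x_1$, $Y_E$, and the other roots. This gives the first inequality in

$$\sum_{i\in\mathcal B'}h(i)\le h(\mathcal B')+\varepsilon\preceq h(\mathcal B)=\sum_{i\in\mathcal B}h(i).$$

The second holds because $\mathcal B$ generates $\mathcal B'$. So the first two inequalities in (7) are equalities up to $O_n(\varepsilon)$.

Next, $\mathcal B\setminus\{B_l\}$ generates $T_l$, so (a) and (4) give $I(Y_{T_l};Y_{B_l})=O_n(\varepsilon)$. Applying (6) with $T=\{B_l\}$,

$$h(T_l)\preceq h(Q_l)\preceq h(B_l)\preceq h(F_j)\preceq h(A_j)\qquad\text{for all }l,j.$$

If $L$ has sources $A_i$ and $A_j$, then $\{L,A_i\}$ generates $A_j$. Hence $h(L)+h(A_i)\preceq h(A_j)+h(A_i)\preceq h(L,A_i)$, which is (b).

Similarly, $\{E,M,P\}$ generates $A_2$ and $A_1$, so

$$h(E)+h(M,P)\preceq h(E)+h(A_1)+h(A_2)\preceq h(E,M,P).$$

This is the first claim of (c). The second follows from (a) and (4), because $\{A_1,A_2\}$ generates $P$ and $P'$ and $(Y_{A_1},Y_{A_2})$ is independent of $Y_E$. □

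*Proof of Lemma 3.* Correlated sampling provides a random map $\varphi$ from distributions on a finite set to points of that set such that $\varphi(\mu)$ has distribution $\mu$ and

$$\Pr[\varphi(\mu)\ne\varphi(\nu)]\le2\|\mu-\nu\|.$$

To construct it, draw a sequence of uniform points $b_t$ and uniform numbers $\xi_t\in[0,1]$, and output the first $b_t$ with $\xi_t<\mu(b_t)$.

Let $U_i=u_{i,1}$ and $\hat Y_i=\varphi\big(q(U_i\mid Y_i)\big)$, with $\varphi$ independent of all nodes. Two kinds of error are small on average over $\varphi$.

First, take a rule $\{a,b\}\to i$. By Lemma 1, both $I(U_i;\mathrm{rest}\mid Y_i)$ and

$$I(U_i;\mathrm{rest}\mid Y_a,Y_b)\le I(U_i;Y_i\mid Y_a,Y_b)+I(U_i;\mathrm{rest}\mid Y_i)$$

are $O_n(\varepsilon)$. So $q(U_i\mid Y_i)$ and $q(U_i\mid Y_a,Y_b)$ are both within $O_n(\sqrt\varepsilon)$ of $q(U_i\mid\mathrm{rest})$ on average. Hence

$$\Pr\big[\hat Y_i\ne\varphi\big(q(U_i\mid Y_a,Y_b)\big)\big]=O_n(\sqrt\varepsilon). \tag{8}$$

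Second, let $Z_i$ consist of all nodes other than $Y_i$ and $U_i$. By Lemma 1, $q(Z_i\mid Y_i)$ and $q(Z_i\mid U_i)$ are both within $O_n(\sqrt\varepsilon)$ of $q(Z_i\mid Y_i,U_i)$ on average. Averaged over $\varphi$, the pair $(Y_i,\hat Y_i)$ is distributed as $(Y_i,U_i)$. Hence

$$\mathrm E\,\|q(Z_i\mid Y_i)-q(Z_i\mid U_i=\hat Y_i)\|=O_n(\sqrt\varepsilon). \tag{9}$$

Fix a $\varphi$ for which the sum of all the errors in (8) and (9) is at most its mean. Since $Z_i$ includes $u_{i,0}$, (9) gives (b).

For (a), (8) gives a function $g$ with $\hat Y_i=g(Y_a,Y_b)$ up to error $O_n(\sqrt\varepsilon)$. By (9), the distribution of $(Y_a,Z_a)$ is within $O_n(\sqrt\varepsilon)$ of one under which $Y_a$ and $Z_a$ are independent given $\hat Y_a$. Both $\hat Y_i$ and $Y_b$ are functions of $Z_a$. Under the latter distribution, replacing $Y_a$ by the best value for each label $\hat Y_a$ therefore does not raise the error. Return to $q$, and repeat for $Y_b$. □

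*Proof of Lemma 4.* Let $\mathcal A_i$ be the set of values of $a_i$, and $\mu_i$ its distribution. Call the three links of a triple a *triangle*. For a link $L$ with sources $i$ and $j$, let $\mathrm{dec}_L(a_i,L)$ be the function that recovers $a_j$ with probability at least $1-\gamma$. The same notation serves for the other direction. Throughout, $\gamma_0$ is small enough for the finitely many comparisons of absolute constants below.

For maps $f,g:\mathcal A_i\to\mathcal A_i$, let $\mathrm{dist}(f,g)=\mu_i\{f\ne g\}$. Call $f$ *$\theta$-preserving* if the distribution of $f(a_i)$ is within $\theta$ of $\mu_i$. A pair $(f_i,f_j)$ of $\theta$-preserving maps is a *$\theta$-symmetry* of $L$ if

$$L(f_ia_i,f_ja_j)=L(a_i,a_j)$$

with probability at least $1-\theta$. We always take $\theta\ge\gamma$.

Applying $\theta$-preserving maps to the sources changes the probability of any event by at most $3\theta$. Three facts follow. A composition of two $\theta$-symmetries is an $O(\theta)$-symmetry. So is any pair within distance $\theta$ of a $\theta$-symmetry. And three maps that form $\theta$-symmetries of two links of a triangle form an $O(\theta)$-symmetry of the third.

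*Step 1: Symmetries are close or far apart.* Let $(f_i,f_j)$ and $(g_i,g_j)$ be $\theta$-symmetries of $L$, with distances $\delta_i$ and $\delta_j$ between corresponding components. Outside an event of probability $4\theta$,

$$f_ja_j=\mathrm{dec}_L\big(f_ia_i,L(a_i,a_j)\big),$$

and likewise for $g$. The event that $f_ia_i=g_ia_i$ but $f_ja_j\ne g_ja_j$ thus has probability $(1-\delta_i)\delta_j\le8\theta$. The same holds with $i$ and $j$ exchanged. For $\theta\le1/32$, either both distances are at most $16\theta$ or both exceed $1/2$.

*Step 2: Translations.* Take a triangle $L_{12},L_{13},L_{23}$; the roles of the indices may be permuted freely. For $a,a'\in\mathcal A_1$ and $j=2,3$, define a map on $\mathcal A_j$ by

$$\tau_j^{a,a'}(b)=\mathrm{dec}_{L_{1j}}\big(a',L_{1j}(a,b)\big).$$

Let $\mathrm{err}(a,a')$ be the least $\theta\ge\gamma$ such that $(\tau_2,\tau_3)$ is a $\theta$-symmetry of $L_{23}$ and, for $j=2,3$,

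$$L_{1j}(a',\tau_jb)=L_{1j}(a,b) \tag{10}$$

outside a set of $b$ of measure $\theta$. I claim that $\mathrm E\,\mathrm{err}(a,a')=O(\gamma)$ when $a$ and $a'$ are drawn independently from $\mu_1$.

Draw $b$ from $\mu_j$. By hypothesis (b), the distributions of $(a,a',L_{1j}(a,b))$ and $(a,a',L_{1j}(a',b))$ are within $2\gamma$. Appending the decoded value shows that

$$(a,a',L_{1j}(a,b),\tau_jb)\quad\text{and}\quad(a,a',L_{1j}(a',b),b)$$

are within $3\gamma$ in distribution. So, on average over $(a,a')$, the map $\tau_j$ is $3\gamma$-preserving and (10) fails on measure at most $3\gamma$.

It follows that $(a',\tau_2a_2,\tau_3a_3)$ is within $6\gamma$ of $(a,a_2,a_3)$ in distribution. With probability $1-O(\gamma)$, the function that recovers $L_{23}$ from the other two links is correct at both points. By (10), its inputs at the two points also agree with probability $1-O(\gamma)$. This proves the claim.

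*Step 3: Error correction.* There are absolute constants $C_1\ge1$ and $\theta_0>0$ with the following property. For $\theta\le\theta_0$, every $\theta$-symmetry of one link of a triangle is within $O(\theta)$ of two of three maps $(g_1,g_2,g_3)$ that form $C_1\gamma$-symmetries of all three links. The point is that the new error $C_1\gamma$ does not depend on $\theta$.

Let $(f_1,f_2)$ be a $\theta$-symmetry of $L=L_{12}$. For independent $a$ and $a'$, the pair $(a',f_1a)$ is within $\theta$ of $\mu_1\times\mu_1$ in distribution. By Markov's inequality, we can therefore fix $a$ and $a'$ such that:

- $\mathrm{err}(a,a')$ and $\mathrm{err}(a',f_1a)$ are $O(\gamma)$;
- $\mathrm{dec}_L\big(f_1a,L(f_1a,b)\big)=b$ outside a set of $b$ of measure $O(\gamma)$;
- $L(f_1a,f_2b)=L(a,b)$ outside a set of $b$ of measure $O(\theta)$.

For $j=2,3$, set

$$g_j=\tau_j^{a',f_1a}\circ\tau_j^{a,a'}. \tag{11}$$

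Then $(g_2,g_3)$ is an $O(\gamma)$-symmetry of $L_{23}$. Using (10) twice, $L(f_1a,g_2b)=L(a,b)$ outside measure $O(\gamma)$. So $g_2b$ and $f_2b$ both equal $\mathrm{dec}_L\big(f_1a,L(a,b)\big)$ outside measure $O(\theta)$. That is, $\mathrm{dist}(f_2,g_2)=O(\theta)$.

Apply the same argument to $(g_3,g_2)$, exchanging indices 1 and 3. It yields an $O(\gamma)$-symmetry $(g_1,g_2')$ of $L_{12}$ with $\mathrm{dist}(g_2,g_2')=O(\gamma)$. Hence $(g_1,g_2,g_3)$ forms $O(\gamma)$-symmetries of all three links. Step 1 gives $\mathrm{dist}(f_1,g_1)=O(\theta)$.

*Step 4: Exact permutations.* Call a $C_1\gamma$-symmetry *regular*. Call a map on $\mathcal A_i$ regular if it is a component of a regular symmetry of some link with source $i$.

The triangles of the triples $(s,e,s)$ and $(e,s,s)$ connect any two links with source $i$ in at most four steps, through links with source $i$. By Step 3, every regular map on $\mathcal A_i$ is therefore within $O(\gamma)$ of a component of a regular symmetry of any prescribed link with source $i$. By Step 1, two regular maps are then at distance $O(\gamma)$ or at distance greater than $1/3$. So being within $1/3$ is an equivalence relation on regular maps. Let $\Gamma_i$ be its finite set of classes.

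Each link $P^s_{ij}$ defines a bijection $\sigma^s_{ij}:\Gamma_j\to\Gamma_i$ by pairing the components of its regular symmetries. Step 1 shows that the pairing is one-to-one, and the previous paragraph shows that it covers both sets. Step 3 gives

$$\sigma^{s''}_{13}=\sigma^s_{12}\,\sigma^{s'}_{23}\qquad\text{for every triple }(s,s',s'').$$

The triples $(s,e,s)$ and $(e,s,s)$ imply

$$\sigma^s_{13}=\sigma^s_{12}\sigma^e_{23},\qquad \sigma^s_{23}=(\sigma^e_{12})^{-1}\sigma^s_{12}\sigma^e_{23}.$$

Substituting, the permutations $\pi_s=\sigma^s_{12}(\sigma^e_{12})^{-1}$ of $\Gamma_1$ satisfy $\pi_s\pi_{s'}=\pi_{s''}$ for every triple.

In the triangle of $(e,e,e)$ there are at most $m^3$ maps $g_2$ of the form (11). Every class in $\Gamma_2$ has a member within $O(\gamma)$ of one of them, and distinct classes cannot share one. Hence $|\Gamma_1|=|\Gamma_2|\le m^3<d(\Sigma)$. It follows that $\pi_w=\pi_e$, that is, $\sigma^w_{12}=\sigma^e_{12}$.

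*Step 5: Conclusion.* By Step 4, every regular symmetry of $P$ is within $O(\gamma)$ of a regular symmetry of $P'$. By Step 3, every $\theta$-symmetry of $P$ is therefore an $O(\theta)$-symmetry of $P'$. For $\theta>\theta_0$ this holds trivially.

Apply this to the translations in the triangle of $(e,e,e)$ indexed by $a_3$ and an independent copy $a_3'$. By Step 2,

$$P'(a_1,a_2)=P'\big(\tau_1^{a_3,a_3'}a_1,\ \tau_2^{a_3,a_3'}a_2\big)$$

with probability $1-O(\gamma)$. The right side is a function of $(a_3',P^e_{13},P^e_{23})$. Up to a further error $\gamma$, it is thus a function of $(a_3',P^e_{13},P)$.

By hypothesis (b), the pair $(a_3',P^e_{13})$ is within $\gamma$ of being independent of $(a_1,a_2)$. Fixing its best value expresses $P'$ as a function of $P$ with error $O(\gamma)$. □
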